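# The Approximation Threshold of Block Sparse PCA: Determinantal Rounding, a Marchenko–Pastur Inequality, and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Block generalized-power methods for sparse PCA maximize a sum of thresholded responses over orthonormal score frames. Their convergence theory does not say how close to the global maximum an efficient algorithm can come. We settle this for the hard-threshold estimator with a common sparsity level. For every fixed sparsity, with the number of components part of the input, the approximation threshold is exactly $64/(9\pi^2)=0.7205\ldots$. A randomized polynomial-time algorithm comes arbitrarily close to this ratio on every data matrix, and no larger ratio is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For any family of admissible loadings, the same algorithm converts a one-component method into a block method and loses only this factor.

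The main tool is a new inequality for volume sampling. Every sum of rank-one positive semidefinite matrices has an unbiased subsample, with as many terms as the rank of the sum, whose expected regularized log-determinants all dominate those of the Marchenko–Pastur law. The inequality needs no isotropy or incoherence and holds in every dimension. It also gives the sharp constant $8/(3\pi)$ in the averaged Dvoretzky–Rogers lemma.

## 1 Introduction

The block generalized power method of Journée, Nesterov, Richtárik and Sepulchre [20] computes several sparse components at once. It keeps the scores orthonormal, thresholds the loadings, and updates the scores by a polar factor. Solari [28] separates three estimators in this family: two soft-threshold models, A-SUM and A-SQ, and a hard-threshold model, A-HT. That paper develops convergence and support-identification results and lists the absence of global optimality among its limitations.

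There are two obstacles to global optimality. The first is the choice of a single sparse component, which has been studied extensively and which enumeration solves when the sparsity is fixed. The second is specific to the block problem: the components compete for orthogonal score directions. We determine exactly what the second obstacle costs.

Throughout,
$$c=\frac{8}{3\pi}=0.8488\ldots,\qquad c^2=\frac{64}{9\pi^2}=0.7205\ldots.$$
The number $c$ is the limiting mean singular value of a square matrix with independent, uniformly random unit columns. Our algorithm first computes a fractional combination of sparse components. It then samples $m$ of them so that their singular values are, in a suitable sense, no worse than in this random model.

Independent sampling cannot achieve this. When it draws $m$ vectors from an orthonormal basis of $\mathbb R^m$, repetitions reduce the mean singular value to about $0.773$. A determinantal sample avoids repetitions. The difficulty is that the nuclear norm is an integral of regularized log-determinants, so one sampling law must work at every regularization level.

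**Contributions.**

1. We prove a Marchenko–Pastur inequality for determinantal sampling that holds at all regularization levels and for every covariance (Theorem 5.1).
2. We show that an $\alpha$-approximation for one component gives a $(c^2\alpha-\varepsilon)$-approximation for any number of components (Theorem 5.2).
3. We prove that $c^2$ is the exact worst-case ratio of the natural convex relaxation. Exceeding it is NP-hard under randomized reductions, at every fixed sparsity (Theorem 5.3).
4. We deduce that every norm in John position has an orthonormal basis of average norm at least $c$, and that $c$ is optimal (Corollary 7.1).

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model and its relaxation. Section 4 gives the algorithms. Section 5 states the theorems, which are proved in Section 6. Section 7 treats special cases.

## 2 Related Work

### 2.1 Sparse PCA with several components

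Our objective is the optimal projected variance of Chavent and Chavent [9], maximized over sparse loadings. The methods of [9, 20, 28] are local. We know of no published constant-factor guarantee or approximation threshold for this model with an unbounded number of components.

A different model requires the loadings to be orthogonal. Work on it includes algorithms for disjoint supports [3], relaxations with instance-specific bounds [10], and an approximation scheme when both the rank and the number of components are fixed [12]. For one component, Chan, Papailiopoulos and Rubinstein [8] give an $n^{-1/3}$-approximation and hardness results.

### 2.2 Rounding to orthonormal frames

Bandeira, Kennedy and Singer [5] round the little Grothendieck problem over the orthogonal group by a polar factor, and their ratio tends to $c^2$ as the dimension grows. Their analysis uses rotationally invariant Gaussian matrices. Here the columns must come from a prescribed set, which need have no symmetry.

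Cory-Wright and Pauphilet [11] obtain the ratio $1/3$ for a convex quadratic on the Stiefel manifold. Briët, Regev and Saket [6] prove tight hardness for the noncommutative Grothendieck problem. These results concern a single quadratic or bilinear form. Our objective is a maximum of exponentially many quadratic forms, one for each choice of supports.

### 2.3 Determinantal sampling

We use standard facts about projection determinantal measures [19, 22], also known as volume sampling [15]. Their use to realize prescribed inclusion probabilities appears in [21]. Our flattening of the spectrum is the one Nikolov [24] uses for subdeterminant maximization.

The closest earlier results are the exact expectation formulas of Dereziński and Warmuth [14] and of Dereziński, Liang and Mahoney [13]. Those formulas concern the unregularized problem, or a process tuned to one regularization level. We borrow the Poisson determinant identity from [13]. The new step is a pointwise comparison of two generating functions (Lemma 6.3), which lets one law serve all levels.

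## 3 Problem Formulation

### 3.1 The hard-threshold block model

Let $A=[a_1,\dots,a_n]\in\mathbb R^{p\times n}$ and $1\le m\le p$. Write $\mathrm{St}(p,m)$ for the set of $p\times m$ matrices $X=[x_1,\dots,x_m]$ with orthonormal columns. Let $\mathcal K$ be a nonempty compact set of unit vectors in $\mathbb R^n$, the admissible loadings. Define
$$f(x)=\max_{z\in\mathcal K}(x^\top Az)^2,\qquad F(X)=\sum_{j=1}^m f(x_j),\qquad \mathrm{OPT}=\max_{X\in\mathrm{St}(p,m)}F(X).$$
We assume $f\not\equiv0$.

If $\mathcal K$ consists of the $k$-sparse unit vectors, then $f(x)$ is the sum of the $k$ largest squared entries of $A^\top x$. In that case $F$ is the A-HT objective of [28] with equal component weights.

An *$\alpha$-oracle* takes $A'\in\mathbb R^{p\times n}$ and returns $z\in\mathcal K$ with
$$\|A'z\|^2\ge\alpha\max_{z'\in\mathcal K}\|A'z'\|^2 .$$
For fixed $k$, enumerating supports gives a polynomial-time $1$-oracle.

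### 3.2 An ellipsoidal relaxation

For $B\succeq0$, let $\|B\|_{(m)}$ be the sum of its $m$ largest eigenvalues. Put
$$R=\min\bigl\{\|B\|_{(m)}:\ x^\top Bx\ge f(x)\text{ for all }x\bigr\}.\tag{1}$$
Ky Fan's inequality gives $F(X)\le\operatorname{tr}X^\top BX\le\|B\|_{(m)}$ for feasible $B$, so $\mathrm{OPT}\le R$. For fixed $k$, (1) is a semidefinite program of polynomial size, with one constraint $B\succeq A_IA_I^\top$ for each support $I$.

### 3.3 The soft-threshold models

The other two estimators of [28] maximize $\sum_j\|\mathcal S_\gamma(A^\top x_j)\|$ and $\sum_j\|\mathcal S_\gamma(A^\top x_j)\|^2$, where $\mathcal S_\gamma$ is soft thresholding. A simple observation shows that neither has a constant approximation ratio.

**Proposition 3.1.** *For every $\varepsilon>0$, it is NP-hard to approximate either soft-threshold objective within a factor $n^{1-\varepsilon}$.*

*Proof.* Take a graph on $n\ge2$ vertices. Add private rows to its edge–vertex incidence matrix until each column has $n^2$ ones, and divide by $n$. The columns are unit vectors. Two of them have inner product $n^{-2}$ if their vertices are adjacent, and $0$ otherwise. Set $m=n$ and $\gamma=1-1/(8n^4)$.

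If a unit vector $x$ satisfies $|a_i^\top x|>\gamma$, its distance from $\{\pm a_i\}$ is less than $1/(2n^2)$. So each score activates at most one vertex, and orthogonal scores activate distinct, nonadjacent vertices. Each active response is at most $1-\gamma$, and the columns of an independent set attain this value.

The two optima are therefore $1-\gamma$ and $(1-\gamma)^2$ times the independence number. That number is NP-hard to approximate within $n^{1-\varepsilon}$ [31]. ∎

### 3.4 Spectral conventions

Let $C\succeq0$ have positive eigenvalues $\lambda_1\ge\dots\ge\lambda_{p'}$, and put $m'=\min(m,p')$. If $p'\le m$, let $\tau=\lambda_{p'}$. Otherwise let $\tau$ solve $\sum_i\min(1,\lambda_i/\tau)=m$. For $i\le p'$ define
$$\beta_i=\max(\lambda_i,\tau),\qquad\sigma_i=\lambda_i/\beta_i,\qquad r=\#\{i:\lambda_i>\tau\}.$$
Then $r<m'$ and $\sum_i\sigma_i=m'$. Moreover $\sigma_i=1$ for $i\le r$, and $\beta_i=\tau$ for $i>r$. Set
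$$\psi(C)=\sum_{i=1}^{m'}\sqrt{\beta_i}=\sum_{i=1}^{p'}\sigma_i\sqrt{\beta_i}.\tag{2}$$
When $\operatorname{rank}C\le m$, we have $\beta_i=\lambda_i$ and $\psi(C)=\operatorname{tr}C^{1/2}$.

We write $\|\cdot\|_*$ for the nuclear norm and often use $\|W\|_*\le\sqrt{\operatorname{rank}W}\,\|W\|_F$.

## 4 Algorithms

### 4.1 Determinantal selection

Suppose $Y$ has $q$ orthonormal rows. The squares of its $q\times q$ minors form a probability law on $q$-sets of columns. A column is selected with probability equal to its squared norm, and the law can be sampled in polynomial time [19, 22].

**Algorithm 1.** The input is $m$ and nonzero vectors $v_1,\dots,v_N$.

1. Let $C=\sum_tv_tv_t^\top$, and use its eigenvectors as coordinates on its range. Put $y_t=C^{-1/2}v_t$. The matrix $Y=[y_1,\dots,y_N]$ has orthonormal rows.
2. Construct a matrix $U$ with $m'-r$ orthonormal columns, rows indexed by $r+1,\dots,p'$, and squared row norms $\sigma_{r+1},\dots,\sigma_{p'}$.
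3. Draw a set $J_0$ of $m'-r$ rows with probability $\det(U_{J_0})^2$. Put $J=\{1,\dots,r\}\cup J_0$.
4. Draw a set $S$ of $m'$ columns with probability $\det(Y_{J,S})^2$.
5. Put $\nu_t=\sum_i\sigma_iy_{t,i}^2$ and $\hat v_t=v_t/\sqrt{\nu_t}$. Return $(\hat v_t)_{t\in S}$.

The matrix $U$ exists by the Schur–Horn theorem and can be built from plane rotations [7]. If $\operatorname{rank}C\le m$, then $J$ contains every coordinate, and the algorithm is ordinary volume sampling with inverse-probability weights.

### 4.2 The block algorithm

Fix $\varepsilon\in(0,1)$ and let
$$\mathcal B=\{B:\ B\succeq(\varepsilon/m)I,\ \|B\|_{(m)}\le1\},\qquad T=\lceil pm^4\alpha^{-4}\varepsilon^{-6}\rceil .$$

**Algorithm 2.** Start from $B_1=I/m$.

1. For $t=1,\dots,T$, call the $\alpha$-oracle on $B_t^{-1/2}A$ to obtain $z_t$. Put $w_t=Az_t$ and
$$B_{t+1}=\operatorname{Proj}_{\mathcal B}\bigl(B_t+\eta\,B_t^{-1}w_tw_t^\top B_t^{-1}\bigr).$$
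Here $\eta=\sqrt{p/T}/G$ and $G=m^2\|w_1\|^2/(\alpha\varepsilon^2)$. The projection is in the Frobenius norm.
2. Run Algorithm 1 on $v_t=w_t/\sqrt T$. Let $W$ be the matrix of returned vectors, padded with zero columns to size $p\times m$.
3. Return a polar factor of $W$, that is, any $X\in\mathrm{St}(p,m)$ with $\langle X,W\rangle=\|W\|_*$.

Since $F$ is convex, further threshold-and-polar steps cannot decrease it. The output can therefore serve as an initialization for the usual power iteration.

### 4.3 Complexity

The projection is a convex program in the eigenvalues, so the work outside the oracle is polynomial in $p,n,1/\alpha,1/\varepsilon$. We state the algorithms in real arithmetic.

Polynomially many bits suffice, at the cost of another factor $1-\varepsilon$. Matrices in $\mathcal B$ have condition number at most $m/\varepsilon$, and the regret bound used below tolerates small errors in each step. Algorithm 1 may be run on the singular value decomposition of a matrix $V'$ close to $V=[v_t]$. Since its weights are unbiased, restoring the original vectors changes the sampled matrix by $\|V-V'\|_F$ in root mean square.

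## 5 Theory

### 5.1 A Marchenko–Pastur inequality

For $s>0$ define
$$\varphi(s)=\min_{x>0}\bigl\{\log(1+sx)+x-1-\log x\bigr\}.\tag{3}$$
This is the mean of $\log(1+s\lambda)$ when $\lambda$ has the Marchenko–Pastur law of ratio one [29]. The proofs use only (3).

**Theorem 5.1.** *In Algorithm 1, $\Pr(t\in S)=\nu_t$. Hence $\widehat C=\sum_{t\in S}\hat v_t\hat v_t^\top$ has mean $C$. For every $s>0$,*
$$\mathbb E\,\frac1{\det(I+s\widehat C)}\le\exp\Bigl(-\sum_{i=1}^{m'}\varphi(s\beta_i)\Bigr).\tag{4}$$
*Consequently, for every $0<\theta<1$,*
$$\mathbb E\operatorname{tr}\widehat C^{\,\theta}\ge\frac{\Gamma(2\theta+1)}{\Gamma(\theta+1)\Gamma(\theta+2)}\sum_{i=1}^{m'}\beta_i^\theta .\tag{5}$$
*In particular, $\mathbb E\operatorname{tr}\widehat C^{1/2}\ge c\,\psi(C)$.*

### 5.2 The approximation guarantee

**Theorem 5.2.** *For every $A$, $m$ and $\mathcal K$, Algorithm 2 returns $X\in\mathrm{St}(p,m)$ with*
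$$\mathbb E\,F(X)\ge(1-\varepsilon)^2\,\alpha\,c^2R .$$
*In particular, $c^2R\le\mathrm{OPT}\le R$.*

Since $F(X)\le R$ always, the best of polynomially many runs meets this bound with high probability, up to an additive $\varepsilon R$.

### 5.3 Optimality

**Theorem 5.3.** *Fix $k\ge1$ and $\varepsilon>0$, and let $\mathcal K$ be the set of $k$-sparse unit vectors.*

*(a) There are instances with $\mathrm{OPT}\le(c^2+\varepsilon)R$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $\mathbb E\,F(X)\ge(c^2+\varepsilon)\mathrm{OPT}$ on all instances.*

The exact oracle is efficient for fixed $k$. So (b) also shows that no polynomial-time reduction to the one-component problem can improve the factor $c^2$ in Theorem 5.2.

## 6 Proofs and Extended Analysis

### 6.1 Two identities

For $\lambda\ge0$ and $0<\theta<1$,
$$\lambda^\theta=\frac{\theta\sin\pi\theta}{\pi}\int_0^\infty\log(1+s\lambda)\,s^{-\theta-1}\,ds.\tag{6}$$

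**Lemma 6.1.** *For $0<\theta<1$,*
$$\frac{\theta\sin\pi\theta}{\pi}\int_0^\infty\varphi(s)\,s^{-\theta-1}\,ds=\frac{\Gamma(2\theta+1)}{\Gamma(\theta+1)\Gamma(\theta+2)}.$$
*At $\theta=\frac12$ this equals $c$.*

*Proof.* The minimizer in (3) solves $x(1+sx)=1$. Writing $x=1-a$ gives
$$s=\frac a{(1-a)^2},\qquad\varphi(s)=-2\log(1-a)-a,\qquad s\varphi'(s)=a.$$
Two integrations by parts, whose boundary terms vanish, give
$$\int_0^\infty\varphi(s)s^{-\theta-1}ds=\frac1{\theta^2}\int_0^1a^{-\theta}(1-a)^{2\theta}da=\frac{\Gamma(1-\theta)\Gamma(2\theta+1)}{\theta^2\,\Gamma(\theta+2)}.$$
Now use $\Gamma(1+\theta)\Gamma(1-\theta)=\pi\theta/\sin\pi\theta$. ∎

**Lemma 6.2** (see [13]). *Let $\mathcal P$ be a Poisson process on $\mathbb R^p$ whose intensity $\mu$ is finite and has finite second moments. Then*
$$\mathbb E\det\Bigl(I+\sum_{v\in\mathcal P}vv^\top\Bigr)=\det\Bigl(I+\int vv^\top d\mu\Bigr).$$

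*Proof.* Expand both sides in principal minors. By Cauchy–Binet, the expected minor on a $q$-set $J$ of coordinates is
$$\frac1{q!}\int\det\bigl([v_1,\dots,v_q]_J\bigr)^2\,d\mu^{\otimes q}.$$
By the integral form of Cauchy–Binet, this is the corresponding minor of $\int vv^\top d\mu$. ∎

### 6.2 Proof of Theorem 5.1

We work on the range of $C$ and drop the primes from $p'$ and $m'$. Put $L=\operatorname{Diag}(\beta_1,\dots,\beta_p)$. With $J$ drawn as in Algorithm 1, define
$$g(M)=\mathbb E_J\,\frac{\det M_{JJ}}{\prod_{i\in J}\sigma_i}.$$

**Lemma 6.3 (Pointwise comparison).** *For every $M\succeq0$ and $s>0$,*
$$g(M)\le\exp\Bigl(-\sum_{i=1}^m\varphi(s\beta_i)\Bigr)\,e^{\operatorname{tr}M-m}\det(I+sLM).\tag{7}$$

*Proof.* We use induction on $r$. By (3),
$$x\le e^{-\varphi(\ell)}\,e^{x-1}(1+\ell x)\qquad(x\ge0,\ \ell>0).\tag{8}$$

*The case $r=0$.* Here $sL=\ell I$ with $\ell=s\tau$. Hadamard's inequality and Cauchy–Binet give
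$$g(M)\le\sum_J\det(U_J)^2\prod_{i\in J}\frac{M_{ii}}{\sigma_i}=\det\bigl(U^\top\operatorname{Diag}(M_{ii}/\sigma_i)\,U\bigr).$$
The last matrix is positive semidefinite, has order $m$, and has trace $\operatorname{tr}M$. Applying $x\le e^{x-1}$ to its eigenvalues yields
$$g(M)\le e^{\operatorname{tr}M-m}\qquad\text{for all }M\succeq0.\tag{9}$$

Fix an orthonormal eigenbasis of $M$, and regard $g$ as a function $\tilde g(x)$ of the eigenvalues $x_1,\dots,x_p$. By Cauchy–Binet, $\tilde g$ is multi-affine and homogeneous of degree $m$, with nonnegative coefficients. For $y\ge0$, these properties and (9) give
$$\tilde g(y)\le\tilde g\bigl(\min(y,1)\bigr)\prod_i\max(y_i,1)\le\exp\Bigl(\sum_ih(y_i)-m\Bigr),$$
where $h(y)=y$ for $y\le1$ and $h(y)=1+\log y$ for $y\ge1$.

Put $\kappa=e^{-\varphi(\ell)}$. We claim that
$$h(x/\kappa)\le x+\log(1+\ell x)\qquad(x\ge0).$$
For $x\ge\kappa$ this is (8). On $[0,\kappa]$ the left side is linear, the right side is concave, and the inequality holds at both endpoints. Hence
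$$g(M)=\kappa^m\,\tilde g(x/\kappa)\le e^{-m\varphi(\ell)}\,e^{\operatorname{tr}M-m}\det(I+\ell M).$$

*The case $r\ge1$.* By continuity, assume $M\succ0$. Write
$$M=\begin{pmatrix}x&b^\top\\ b&M_2\end{pmatrix},\qquad M'=M_2-\frac{bb^\top}{x}.$$
Let $g'$ and $L'$ be obtained by deleting the first coordinate. This lowers each of $p,m,r$ by one and leaves $U$ unchanged. Since $1\in J$ always and $\sigma_1=1$,
$$g(M)=x\,g'(M').$$
Also $\operatorname{tr}M\ge x+\operatorname{tr}M'$.

The Schur complement of the first entry of $(sL)^{-1}+M$ is
$$(sL')^{-1}+M_2-\frac{bb^\top}{x+(s\beta_1)^{-1}}\ \succeq\ (sL')^{-1}+M'.$$
Therefore $\det(I+sLM)\ge(1+s\beta_1x)\det(I+sL'M')$. Apply (8) to $x$ with $\ell=s\beta_1$, apply the induction hypothesis to $M'$, and multiply. ∎

*Proof of Theorem 5.1.* We have $\Pr(i\in J)=\sigma_i$ and $\Pr(t\in S\mid J)=\sum_{i\in J}y_{t,i}^2$. So $\Pr(t\in S)=\nu_t$ and $\sum_t\nu_t=m$.

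Put $u_t=L^{-1/2}\hat v_t$. Then $\sqrt{\nu_t}\,u_t=\operatorname{Diag}(\sigma)^{1/2}y_t$, so $u_t$ is a unit vector. For $\omega\in[0,\infty)^N$ let
$$M(\omega)=\sum_t\nu_t\omega_t\,u_tu_t^\top .$$
Cauchy–Binet, applied conditionally on $J$, gives
$$\mathbb E\prod_{t\in S}\omega_t=g(M(\omega)).\tag{10}$$

We compare $S$ with a Poisson sample. Let $n_t$ be independent Poisson variables with means $\nu_t$, and put $\widetilde C=\sum_tn_t\hat v_t\hat v_t^\top$. Weighting their law by $\prod_t\omega_t^{n_t}$ changes the means to $\nu_t\omega_t$. It also multiplies the total mass by $\exp\sum_t\nu_t(\omega_t-1)=e^{\operatorname{tr}M(\omega)-m}$. Thus Lemma 6.2 gives
$$\mathbb E\Bigl[\det(I+s\widetilde C)\prod_t\omega_t^{n_t}\Bigr]=e^{\operatorname{tr}M(\omega)-m}\det\bigl(I+sLM(\omega)\bigr).\tag{11}$$
Write $\Phi=\sum_{i\le m}\varphi(s\beta_i)$. Together, (7), (10) and (11) show that
$$\mathbb E\prod_{t\in S}\omega_t\le e^{-\Phi}\,\mathbb E\Bigl[\det(I+s\widetilde C)\prod_t\omega_t^{n_t}\Bigr]\qquad\text{for every }\omega\ge0.\tag{12}$$

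Let $\zeta$ be a standard complex Gaussian vector, so that $\mathbb E\,e^{-\zeta^*P\zeta}=1/\det(I+P)$ for every $P\succeq0$. Substitute $\omega_t=\exp(-s|\zeta^*\hat v_t|^2)$ in (12) and average over $\zeta$. By Tonelli's theorem,
$$\mathbb E\,\frac1{\det(I+s\widehat C)}\le e^{-\Phi}\,\mathbb E\,\frac{\det(I+s\widetilde C)}{\det(I+s\widetilde C)}=e^{-\Phi}.$$
This is (4).

Jensen's inequality now gives $\mathbb E\log\det(I+s\widehat C)\ge\sum_{i\le m}\varphi(s\beta_i)$. The law of $\widehat C$ does not depend on $s$, so we may integrate this bound using (6) and Lemma 6.1. That proves (5). ∎

### 6.3 Proof of Theorem 5.2

Let $C=\frac1T\sum_tw_tw_t^\top$. We first show that $\psi(C)^2\ge(1-\varepsilon)^2\alpha R$.

For $B\in\mathcal B$ put $\mu(B)=\max_{z\in\mathcal K}\|B^{-1/2}Az\|^2$. By Cauchy–Schwarz, $\mu(B)B$ is feasible in (1), so $\mu(B)\ge R$. Hence
$$w_t^\top B_t^{-1}w_t\ge\alpha R\qquad\text{for every }t.$$

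The functions $B\mapsto w_t^\top B^{-1}w_t$ are convex on $\mathcal B$. The first oracle call shows that $\|w_t\|^2\le\|w_1\|^2/\alpha$, so their gradients have Frobenius norm at most $G$. Since $\|w_1\|^2\le R$, we have $G\le m^2R/(\alpha\varepsilon^2)$. The diameter of $\mathcal B$ is at most $\sqrt p$.

Step 1 is projected online gradient descent. Its total regret is at most $p/(2\eta)+\eta G^2T/2$ [30], so its average regret is at most $G\sqrt{p/T}\le\varepsilon\alpha R$. Therefore
$$\operatorname{tr}(B^{-1}C)\ge(1-\varepsilon)\alpha R\qquad\text{for all }B\in\mathcal B.\tag{13}$$

Let $B_\star$ equal $\operatorname{Diag}(\sqrt{\beta_i})/\psi(C)$ in the eigenbasis of the range of $C$, and zero on its kernel. Then $\|B_\star\|_{(m)}=1$, so $B=(1-\varepsilon)B_\star+\varepsilon I/m$ lies in $\mathcal B$. By (2),
$$\operatorname{tr}(B^{-1}C)\le\frac{\psi(C)}{1-\varepsilon}\sum_i\frac{\lambda_i}{\sqrt{\beta_i}}=\frac{\psi(C)^2}{1-\varepsilon}.$$
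With (13), this proves the bound on $\psi(C)$.

Now index the nonzero columns of $W$, and the matching columns of $X$, by $t\in S$. Then
$$\|W\|_*=\sum_{t\in S}\frac{x_t^\top Az_t}{\sqrt{T\nu_t}}\le F(X)^{1/2}\Bigl(\sum_{t\in S}\frac1{T\nu_t}\Bigr)^{1/2}.$$
The last sum has mean one, because $\Pr(t\in S)=\nu_t$. Cauchy–Schwarz and Theorem 5.1 give
$$\mathbb E\,F(X)\ge(\mathbb E\|W\|_*)^2\ge c^2\psi(C)^2\ge(1-\varepsilon)^2\alpha c^2R .$$
Taking an exact oracle and letting $\varepsilon\to0$ gives $\mathrm{OPT}\ge c^2R$. ∎

### 6.4 Columns drawn from many random bases

Both parts of Theorem 5.3 use one estimate. Let $\mathcal U$ and $\mathcal L$ be finite sets, and let $p=d|\mathcal U|$. View $\mathbb R^p$ as a sum of blocks $\mathbb R^d$ indexed by $\mathcal U$. Let $O_{u,\ell}$, for $u\in\mathcal U$ and $\ell\in\mathcal L$, be independent Haar matrices in $SO(d)$. The *atom* $o(u,\ell,i)$ is column $i$ of $O_{u,\ell}$, placed in block $u$.

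Fix $0<\delta\le\frac12$ such that $\delta d$ is an integer. Call a $p\times p$ matrix $W$ *dispersed* if its columns are linear combinations of atoms with deterministic coefficients, and:

- each column uses at most one atom from each block;
- the squares of all the coefficients sum to at most $p$;
- for each $(u,\ell)$, at most $\delta d$ different atoms $o(u,\ell,i)$ occur in $W$.

**Lemma 6.4.** *There are a universal constant $c_0>0$ and a number $d_0(\delta)$ such that, for $d\ge d_0(\delta)$, every dispersed matrix satisfies*
$$\Pr\bigl(\|W\|_*>(c+3\delta)p\bigr)\le\exp(-c_0\delta^4dp).$$

*Proof.* Put $h=\delta d$. For each $(u,\ell)$ choose $h$ columns of $O_{u,\ell}$ that include all those used. Let $O_u$ be their concatenation over $\ell$. Row block $u$ of $W$ is then $O_uK_u$, where $K_u$ is deterministic and $\sum_u\|K_u\|_F^2=\|W\|_F^2\le p$.

*Truncation.* Let $\Pi_u$ project onto the right singular vectors of $K_u$ with singular value above $1/\delta$. The matrix with blocks $O_uK_u\Pi_u$ has rank at most $\delta^2p$ and Frobenius norm at most $\sqrt p$. Its nuclear norm is therefore at most $\delta p$. Let $W'$ be the remainder. Its blocks are $O_uK_u'$, where $K_u'=K_u(I-\Pi_u)$.

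*A Gaussian bound.* Form $Z$ from $W'$ by replacing each $O_u$ with a matrix of independent $N(0,1/d)$ entries. The $d$ rows in block $u$ are independent, with covariance $K_u'^\top K_u'/d$.

Suppose each block instead had an independent Poisson number of such rows, with mean $xd$. By Lemma 6.2 and the arithmetic–geometric mean inequality, the mean of $\det(I+sZ^\top Z)$ would be
$$\det\Bigl(I+sx\sum_uK_u'^\top K_u'\Bigr)\le(1+sx)^p .$$
By Stirling's bound, each Poisson number equals $d$ with probability at least
$$\exp\bigl(-d(x-1-\log x+\epsilon_d)\bigr),\qquad\epsilon_d=\frac{1+\frac12\log d}{d}.$$
Restrict to the event that all of them equal $d$, minimize over $x$, and apply Jensen's inequality. This gives
$$\mathbb E\log\det(I+sZ^\top Z)\le p\,(\varphi(s)+\epsilon_d).$$
The left side is also at most $s\,\mathbb E\|Z\|_F^2\le sp$. In (6) with $\theta=\frac12$, use the first bound for $s\ge\epsilon_d$ and the second for $s<\epsilon_d$. Lemma 6.1 yields
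$$\mathbb E\|Z\|_*\le(c+\sqrt{\epsilon_d})\,p.$$

*Return to orthonormal columns.* A $d\times h$ matrix of independent $N(0,1/d)$ entries factors as $OP$, where $O$ is a uniform orthonormal frame independent of $P\succeq0$. By invariance, $\mathbb EP=\chi I$ for a scalar $\chi$. We have $\mathbb E\operatorname{tr}P^2=h$ and $\mathbb E\operatorname{tr}P^4=h(1+\delta+1/d)$. Hölder's inequality then gives $\chi\ge(1+\delta+1/d)^{-1/2}$.

Use this factorization for each $(u,\ell)$ to couple $Z$ with $W'$. The conditional mean of $Z$ given the frames is $\chi W'$. By convexity,
$$\mathbb E\|W'\|_*\le\chi^{-1}\,\mathbb E\|Z\|_*\le(c+\delta)p\qquad\text{for }d\ge d_0(\delta).$$

*Concentration.* Consider a function of independent Haar matrices in $SO(d)$, $d\ge3$, that is $\Lambda$-Lipschitz for the joint Frobenius metric. It exceeds its mean by $t$ with probability at most $\exp(-c_0dt^2/\Lambda^2)$ [23, Theorem 5.17]. Since $\|K_u'\|_{\rm op}\le1/\delta$, this applies to $\|W'\|_*$ with $\Lambda=\sqrt p/\delta$. Take $t=\delta p$. ∎

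To pass from nuclear norms to the objective, fix a $\delta\sqrt p$-net $\Theta$ of the ball of radius $\sqrt p$ in $\mathbb R^p$, with $|\Theta|\le(3/\delta)^p$. For unit vectors $w_1,\dots,w_p$ and $X\in\mathrm{St}(p,p)$,
$$\Bigl(p\sum_j(x_j^\top w_j)^2\Bigr)^{1/2}=\max_{\|\vartheta\|\le\sqrt p}\sum_j\vartheta_j\,x_j^\top w_j\le\max_{\vartheta\in\Theta}\bigl\|[\vartheta_1w_1,\dots,\vartheta_pw_p]\bigr\|_*+\delta p.\tag{14}$$

It suffices to prove Theorem 5.3 for $k=1$. Indeed, if every column of $A$ is repeated $k$ times, the $k$-sparse function $f$ of the new matrix is $k$ times the $1$-sparse function of $A$.

*Proof of Theorem 5.3(a).* Take one block, $m=p=d$, and $n=m^3$ labels. Let $a_\ell$ be the first column of the $\ell$th Haar matrix. For any fixed choice of $p$ column indices and any $\vartheta\in\Theta$, the matrix in (14) is dispersed. There are at most $(3n/\delta)^m$ choices. By Lemma 6.4 and a union bound,
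$$\mathrm{OPT}\le(c+4\delta)^2m$$
with probability tending to one as $m\to\infty$.

Put $\Sigma=\frac mn\sum_\ell a_\ell a_\ell^\top$. Then $\mathbb E\|\Sigma-I\|_F^2=(m^2-m)/n\to0$, so we may also assume $\|\Sigma-I\|_{\rm op}\le\delta$. Every feasible $B$ in (1) is then invertible and satisfies $a_\ell^\top B^{-1}a_\ell\le1$ for all $\ell$. Averaging gives $(1-\delta)\operatorname{tr}B^{-1}\le m$, and hence
$$\operatorname{tr}B\ge\frac{m^2}{\operatorname{tr}B^{-1}}\ge(1-\delta)m.$$
Thus $R\ge(1-\delta)m$. Let $\delta\to0$. ∎

### 6.5 The hardness reduction

A *regular constraint system* has variables $\mathcal U$, labels $\mathcal L$ and constraints $\mathcal E$. Each constraint involves $D$ distinct variables and accepts a listed set of tuples in $\mathcal L^D$. Every variable occurs in exactly $\Delta$ constraints.

Suppose each variable is given a list of labels. Call a constraint *compatible* if it accepts some tuple that has at least two coordinates in the corresponding lists. The next lemma is a standard consequence of Label Cover, in the spirit of Feige [17].

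**Lemma 6.5.** *Fix integers $D\ge2$ and $Q\ge1$, and $\xi>0$. For regular systems with a label set of constant size, it is NP-hard to distinguish these cases.*

- *Yes: some labeling satisfies every constraint.*
- *No: for all lists of size at most $Q$, at most a fraction $\xi$ of the constraints is compatible.*

*Proof.* A Label Cover instance is a biregular bipartite graph on $V\cup V'$, with a map $\pi_{vv'}:\mathcal L\to\mathcal L'$ on each edge. An edge is satisfied if its map sends the label of $v$ to the label of $v'$. For every $\rho>0$, with label sets of constant size, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\rho$ of the edges can be satisfied [1, 17, 27]. Take $\rho=\xi/(DQ)^2$.

Let $\mathcal U=V\times[D]$. For each $v'\in V'$ and each sequence $v_1,\dots,v_D$ of its neighbors, introduce a constraint on the variables $(v_1,1),\dots,(v_D,D)$. It accepts $(\ell_1,\dots,\ell_D)$ if all the values $\pi_{v_iv'}(\ell_i)$ agree. This system is regular, and it is satisfiable if the Label Cover instance is.

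Suppose some lists make more than a fraction $\xi$ of the constraints compatible. Choose $v'$ uniformly, and let $v,\tilde v$ be independent uniform neighbors of it. For some fixed positions $i\ne i'$, the lists of $(v,i)$ and $(\tilde v,i')$ contain labels with equal projections with probability greater than $\xi/D^2$.

For each $v'$, fix the $\tilde v$ that maximizes the conditional probability of this event. Label $v'$ by the projection of a random element of the list of $(\tilde v,i')$. Label each $v$ independently by a random element of the list of $(v,i)$. Use arbitrary labels where lists are empty. The expected fraction of satisfied edges exceeds $\xi/(DQ)^2=\rho$. ∎

*Proof of Theorem 5.3(b).* Let $\delta$ be a small power of $\frac12$. Apply Lemma 6.5 with
$$D=\delta^{-2},\qquad Q=D\delta^{-3},\qquad\xi=\delta^2/Q .$$
Let $H$ be a $D\times D$ Hadamard matrix with entries $\pm1$.

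*Construction.* Let $d=\Delta b$, where $b$ is a multiple of $1/\delta$ chosen below. Put
$$m=p=d|\mathcal U|=Db|\mathcal E|,$$
and sample the atoms of Section 6.4. For each variable $u$, split $[d]$ into $\Delta$ sets of size $b$, one for each constraint $e$ containing $u$. Write $\iota(u,e,1),\dots,\iota(u,e,b)$ for the set assigned to $e$.

Consider a constraint $e$ on variables $u_1,\dots,u_D$, an accepted tuple $(\ell_1,\dots,\ell_D)$, and indices $q\in[D]$ and $i\in[b]$. For each such choice, $A$ has the unit column
$$\frac1{\sqrt D}\sum_{t=1}^DH_{qt}\;o\bigl(u_t,\ell_t,\iota(u_t,e,i)\bigr).\tag{15}$$
There are $n\le|\mathcal L|^Dp$ columns. Choose $b$ so that $d\ge d_0(\delta)$ and $c_0\delta^4d\ge\log(3n/\delta)+2$. A value logarithmic in the size of the system suffices.

*Completeness.* Fix a satisfying labeling, and for each constraint take the $Db$ columns belonging to its tuple. The atoms that occur form an orthonormal basis, because each block uses a single orthogonal matrix. Formula (15) applies $H/\sqrt D$ to disjoint groups of these atoms. The chosen columns are therefore an orthonormal basis of $\mathbb R^p$, and $\mathrm{OPT}=m$.

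*Soundness.* Suppose we are in the No case. Fix $\vartheta\in\Theta$ and $p$ column indices, with repetitions allowed. Let $w_1,\dots,w_p$ be these columns, and put $W=[\vartheta_jw_j]$. By (15), $W$ consists of $pD$ terms, each a multiple of an atom.

Call $(u,\ell)$ *popular* if it occurs in more than $\delta d$ terms. There are at most $|\mathcal U|D/\delta$ popular pairs. Call $u$ *crowded* if it has more than $Q$ popular labels. At most $\delta^2|\mathcal U|$ variables are crowded.

Give each uncrowded variable the list of its popular labels, and give each crowded variable the empty list. At most $\xi|\mathcal E|$ constraints are compatible with these lists. None of these definitions depends on the Haar matrices.

Split the terms into four groups, so that $W=W_1+W_2+W_3+W_4$. Terms in the same column lie in different blocks, so each part has Frobenius norm at most $\sqrt p$.

1. $W_1$ contains the terms whose pair is not popular. It is dispersed.
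2. $W_2$ contains the popular terms at crowded variables. Its rank is at most $\delta^2|\mathcal U|d=\delta^2p$.
3. $W_3$ contains the remaining terms in columns that come from compatible constraints. These terms involve at most $\xi|\mathcal E|\cdot DQb=\delta^2p$ different atoms, which bounds the rank.
4. $W_4$ contains all other terms. Their labels are in the lists and their constraints are not compatible, so each column has at most one such term. Thus $\|W_4\|_F^2\le p/D=\delta^2p$.

Each of $W_2,W_3,W_4$ has nuclear norm at most $\delta p$. Apply Lemma 6.4 to $W_1$ and take a union bound over at most $(3n/\delta)^p$ choices. With probability at least $1-e^{-2p}$, every choice satisfies $\|W\|_*\le(c+6\delta)p$. By (14),
$$\mathrm{OPT}\le(c+7\delta)^2m .$$

The Haar matrices can be sampled to inverse-polynomial accuracy in randomized polynomial time. Moving every column by at most $\gamma\le1$ changes $F$ by at most $3\gamma m$, so the gap survives rounding to rational entries.

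Finally, choose $\delta$ with $(c+7\delta)^2<c^2+\varepsilon/4$. On a Yes instance, an algorithm with expected ratio $c^2+\varepsilon$ exceeds $(c^2+\varepsilon/2)m$ with probability $\Omega(\varepsilon)$. Repeating it distinguishes the two cases, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 7 Special Cases

### 7.1 Other loading families

Theorem 5.2 gives the ratio $c^2-\varepsilon$ whenever the one-component problem can be solved exactly in polynomial time. Examples are loadings supported on a bounded number of groups of arbitrary size, and loadings of arbitrary sparsity on data of fixed rank [2]. For unrestricted $k$ and $A$, the algorithm of [8] gives an $\Omega(n^{-1/3})$-approximation for every $m$.

### 7.2 A sharp averaged Dvoretzky–Rogers lemma

A norm on $\mathbb R^m$ is in *John position* if the Euclidean ball is the ellipsoid of largest volume inside its unit ball. The Dvoretzky–Rogers lemma [16] then supplies an orthonormal basis whose $j$th vector has norm at least $\sqrt{1-(j-1)/m}$. The average of these bounds tends to $2/3$. The related volume problem is studied in [18, 26].

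**Corollary 7.1.** *Every norm $\mathsf N$ on $\mathbb R^m$ in John position has an orthonormal basis with*
$$\frac1m\sum_{j=1}^m\mathsf N(x_j)\ge\frac8{3\pi}.$$
*No larger constant holds in all dimensions.*

*Proof.* John's theorem [25] gives unit vectors $u_t$ and positive weights $\nu_t$ such that $\sum_t\nu_tu_tu_t^\top=I$ and $\mathsf N(x)\ge|u_t^\top x|$ for all $x$. Apply Theorem 5.1 to $v_t=\sqrt{\nu_t}\,u_t$. Here $\hat v_t=u_t$, so some matrix of $m$ of these vectors has nuclear norm at least $cm$. Its polar factor is the required basis.

For sharpness, take the vectors $a_\ell$ and the matrix $\Sigma$ from the proof of Theorem 5.3(a). Normalize $\Sigma^{-1/2}a_\ell$ to a unit vector $u_\ell$. Then $\|u_\ell-a_\ell\|\le2\delta$, and a positive combination of the matrices $u_\ell u_\ell^\top$ equals $I$. By the converse of John's theorem [4], the norm $\mathsf N(x)=\max_\ell|u_\ell^\top x|$ is in John position. Every orthonormal basis satisfies
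$$\sum_j\mathsf N(x_j)\le\sqrt{m\cdot\mathrm{OPT}}+2\delta m\le(c+6\delta)m .\qquad∎$$

## 8 Limitations

All components must have the same weight and the same family of admissible loadings, although the supports they select may differ. We do not determine the threshold for unequal weights, or for supports prescribed separately for each component.

When $k$ grows with the input, the guarantee inherits the ratio of the one-component oracle. Both the algorithm and the reduction are randomized. The iteration count in Algorithm 2 was chosen to keep the proof short, and we have not evaluated the method numerically.

## 9 Conclusion

For block sparse PCA with orthonormal scores, passing from one component to many costs exactly the factor $64/(9\pi^2)$ in the worst case. This number is both the worst-case ratio of the ellipsoidal relaxation and, at every fixed sparsity, the limit of randomized polynomial-time approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is attained by a determinantal choice of loadings followed by one polar step.

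## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
2. M. Asteris, D. Papailiopoulos, G. Karystinos. The sparse principal component of a constant-rank matrix. *IEEE Trans. Inf. Theory*, 2014.
3. M. Asteris, D. Papailiopoulos, A. Kyrillidis, A. Dimakis. Sparse PCA via bipartite matchings. arXiv:1508.00625.
4. K. Ball. Ellipsoids of maximal volume in convex bodies. *Geom. Dedicata*, 1992.
5. A. Bandeira, C. Kennedy, A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. arXiv:1308.5207.
6. J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.
7. N. N. Chan, K.-H. Li. Diagonal elements and eigenvalues of a real symmetric matrix. *J. Math. Anal. Appl.*, 1983.
8. S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. *COLT*, 2016.
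9. M. Chavent, G. Chavent. Optimal projected variance group-sparse block PCA. arXiv:1705.00461.
10. R. Cory-Wright, J. Pauphilet. Sparse PCA with multiple components. arXiv:2209.14790.
11. R. Cory-Wright, J. Pauphilet. Improved approximation algorithms for orthogonally constrained problems using semidefinite optimization. arXiv:2501.02942.
12. A. Del Pia, D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810.
13. M. Dereziński, F. Liang, M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. arXiv:1912.04533.
14. M. Dereziński, M. Warmuth. Reverse iterative volume sampling for linear regression. arXiv:1806.01969.
15. A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
16. A. Dvoretzky, C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci. USA*, 1950.
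17. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
18. F. Fodor, M. Naszódi, T. Zarnócz. On the volume bound in the Dvoretzky–Rogers lemma. *Pacific J. Math.*, 2019.
19. J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surveys*, 2006.
20. M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 2010.
21. V. Loonis, X. Mary. Determinantal sampling designs. *J. Statist. Plann. Inference*, 2019.
22. R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 2003.
23. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
24. A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.
25. F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
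26. A. Pełczyński, S. Szarek. On parallelepipeds of minimal volume containing a convex symmetric body in $\mathbb R^n$. *Math. Proc. Cambridge Philos. Soc.*, 1991.
27. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
28. O. S. Solari. Corrected block sparse spectral optimization: exact models, finite identification, and local dynamics. arXiv:2610.25721, 2026.
29. S. Verdú, S. Shamai. Spectral efficiency of CDMA with random spreading. *IEEE Trans. Inf. Theory*, 1999.
30. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
31. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.
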